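\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{test}{Test}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hq}{\mathsf{H}}

\begin{document}

\title{Exact Stability Certification with Weak ReLU Lyapunov Functions Is $\forall\mathbb{R}$-Complete for Polynomial Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
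\maketitle

\begin{abstract}
We give a sound, complete, and terminating verifier for ReLU Lyapunov functions of polynomial dynamical systems. For every ReLU network, it decides whether the network is a weak Lyapunov function near the origin and the origin is asymptotically stable. For a convex or bias-free weak Lyapunov function, it also decides whether an invariant sublevel set is attracted to the origin. No neighborhood of the origin is excluded, and the equilibrium need not be hyperbolic or isolated. The main ingredient is an exact test for the hypothesis of LaSalle's principle that uses Lie derivatives of order at most the state dimension $p$, whereas the usual pointwise test can require order $2^p-1$. With it we prove that exact certification is complete for the universal theory of the reals, $\forall\mathbb{R}$, for every degree bound $d\geq2$. For linear dynamics it is co-NP-complete. Hardness for $\forall\mathbb{R}$ persists for quadratic systems with a unique equilibrium in the domain and a network that decreases strictly inside every affine region. In particular, the regional conditions of the Hyperlyve verifier do not by themselves imply asymptotic stability.
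\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earned} Lyapunov functions offer stability proofs for systems that resist analysis by hand~\cite{chang}. Some certificate of this kind is indispensable, because asymptotic stability is undecidable even for homogeneous polynomial vector fields~\cite{shevchenko}. A learned candidate is useful only if a verifier can determine what it proves.

Yarbrough, Wayment, Wang, Par\'e, and Sundaram~\cite{hyperlyve} address this task for deep ReLU networks. Their verifier, Hyperlyve, enumerates the affine regions of a network $V$, tests positivity at the vertices, and tests that the Lie derivative is negative inside each region. Their main results state that this procedure is sound and complete for $\mathcal{C}^1$ dynamics~\cite[Theorem~4]{hyperlyve} and that checking the Lyapunov conditions is co-NP-complete~\cite[Theorems~1 and~3]{hyperlyve}. The procedure omits a small neighborhood of the origin and has no termination guarantee. Moreover, negativity inside the regions makes $V$ only a \emph{weak} Lyapunov function, which may stay constant along a trajectory in a region boundary. We show that such a trajectory can be periodic, so the inference of asymptotic stability in~\cite[Corollary~2]{hyperlyve} fails. An exact verifier has to decide whether trajectories of constant value exist, as in LaSalle's principle~\cite{khalil}.

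Existing methods treat the origin exactly when it is exponentially stable~\cite{giesl} or when the dynamics have an asymptotically stable homogeneous leading part~\cite{liu}. Both use strict Lyapunov functions. For weak polynomial Lyapunov functions, LaSalle's principle has been automated by searching for common zeros of successive Lie derivatives~\cite{lzz,gerbet,liufitz}. Gabrielov's multiplicity estimate~\cite{gabrielov} shows that exponentially many derivatives suffice for this search, and exponentially many can be necessary (Remark~\ref{rem:order}). This approach therefore leads to real algebraic formulas of exponential size. On the hardness side, Ahmadi~\cite{ahmadi} proved NP-hardness of stability for cubic fields, and Bhattacharjee~\cite{bhatt} proved $\forall\R$-completeness for a particular family of quadratic fields with quartic Lyapunov functions. To our knowledge, no formula of polynomial size was known for the LaSalle condition of a general polynomial system.

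Our approach is to examine the complex points at which the Lie derivatives up to order $p$ are small, and to rescale those derivatives. The rescaled set keeps its full dimension in the limit if a trajectory of constant value is present, and loses a dimension otherwise. An existential sentence of polynomial size can tell these cases apart. The rescaling is the classical deformation to the normal cone~\cite[Chapter~5]{fulton}. Gabrielov~\cite{gabrielov} also works with the first Lie derivatives of a deformation, which he uses to compute a finite order of vanishing. Detecting dimension with generic translates follows Koiran~\cite{koiran}.

\paragraph{Contributions} All results concern polynomial dynamics.
\begin{itemize}
\item \textbf{A LaSalle Test of Order $p$:} We characterize the existence of a trajectory inside a polynomial zero set using Lie derivatives of order at most $p$ (Theorem~\ref{thm:order}). This order is optimal.
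\item \textbf{Sound, Complete, and Terminating Certification:} Given any weak ReLU Lyapunov function, we decide local asymptotic stability. We also decide attraction of an invariant sublevel set if the network has no radial plateau there, which is the case for convex and bias-free networks (Theorem~\ref{thm:sound}).
\item \textbf{Complexity Classification:} Exact certification is co-NP-complete for linear dynamics and $\forall\R$-complete for each degree bound $d\geq2$. The upper bound holds even for dynamics given by arithmetic circuits (Theorem~\ref{thm:main}). The lower bound holds for instances that satisfy the regional conditions of~\cite{hyperlyve} (Proposition~\ref{prop:hard}).
\end{itemize}

Section~\ref{sec:problem} states the problems and collects background. Section~\ref{sec:decrease} reduces stability to a condition on the cells of the network, and Section~\ref{sec:stall} derives a test for that condition. Section~\ref{sec:framework} assembles the verifier, Section~\ref{sec:complexity} completes the classification, and Section~\ref{sec:conclusion} concludes.

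\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\sigma(t)=\max(0,t)$. We identify $\CC^p$ with $\R^{2p}$. The symbol $\dim$ denotes the real dimension of a semialgebraic set, and $\dim_\CC$ the dimension of a complex variety. The flow of $f$ is $\phi_t$, and $L_fh=\sum_i f_i\,\partial h/\partial x_i$.

\section{Problem Statement and Solution Overview}\label{sec:problem}
We pose a local and a domain version of the certification problem, and then list the standard results used in the proofs.

\subsection{Problem Statement}
The system under study is $\dot\x=f(\x)$, with state $\x\in\R^p$.

\begin{assumption}[Input]\label{as:input}
The field $f$ is polynomial with rational coefficients and satisfies $f(\zero)=\zero$. It is given by its coefficients or by a division-free arithmetic circuit. The candidate $V:\R^p\to\R$ is a feedforward ReLU network with rational parameters, $L$ hidden layers, and $m$ hidden neurons. The domain $\cB\ni\zero$ is a compact polytope given by rational inequalities. For a rational level $\gamma>0$, we put $\cS=\{\x\in\cB:V(\x)\leq\gamma\}$.
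\end{assumption}

A large level $\gamma$ gives $\cS=\cB$. The origin may lie on the boundary of $\cB$.

\begin{definition}[Weak Lyapunov function]
The network $V$ is a \emph{weak Lyapunov function} on a set containing $\zero$ if $V(\zero)=0$ and every nonzero $\x$ in the set satisfies
\[
V(\x)>0,\qquad D_f^+V(\x):=\lim_{t\to0^+}\frac{V(\x+tf(\x))-V(\x)}{t}\leq0 .
\]
\end{definition}

Since $V$ is Lipschitz, $D_f^+V$ is its right derivative along trajectories. A weak Lyapunov function is therefore nonincreasing along a trajectory for as long as that trajectory stays in the set.

\begin{problem}[Local Certification]\label{prob:local}
Is it true that $V$ is a weak Lyapunov function on some neighborhood of $\zero$ in $\R^p$ and that the origin is locally asymptotically stable?
\end{problem}

\begin{problem}[Domain Certification]\label{prob:domain}
Is it true that $V$ is a weak Lyapunov function on $\cS$, that $\cS$ is forward invariant, and that $V(\phi_t(\x))$ is strictly decreasing in $t\geq0$ for every $\x\in\cS\setminus\{\zero\}$?
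\end{problem}

We call a forward invariant $\cS$ \emph{attracted} if the origin is stable relative to $\cS$ and every trajectory in $\cS$ converges to it. Theorem~\ref{thm:stall} relates Problem~\ref{prob:domain} to attraction by means of the following notion.

\begin{definition}[Radial plateau]
The network has a \emph{radial plateau} at $\x\neq\zero$ if $V(\lambda\x)=V(\x)$ for all $\lambda$ near $1$.
\end{definition}

Suppose that $V(\zero)=0<V(\x)$ and that $V$ is convex or has no biases. Then $V(\lambda\x)\leq\lambda V(\x)$ for $0<\lambda<1$, so there is no radial plateau at $\x$.

\subsection{Preliminaries}
Fix a sign pattern $s\in\{-1,0,1\}^m$. Replace the activation of neuron $i$ by the identity if $s_i=1$, and by zero otherwise. The pre-activations then become affine functions $g_{s,i}$, and the output becomes an affine function $\ell_s$ with gradient $\mathbf a_s$.

\begin{definition}[Cell]
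The \emph{cell} of $s$ is $\cC_s=\{\x\in\R^p:\operatorname{sign}g_{s,i}(\x)=s_i\text{ for all }i\in[m]\}$.
\end{definition}

The nonempty cells partition $\R^p$, and $V=\ell_s$ on $\overline{\cC_s}$. Cells of every dimension are included. We say that $f$ \emph{points into} $\cC_s$ at $\x$ if $\x+tf(\x)\in\cC_s$ for all small $t>0$. Equivalently, for each $i$, the first nonzero entry of $(g_{s,i}(\x),L_fg_{s,i}(\x))$ has sign $s_i$, with both entries zero when $s_i=0$. At each $\x$ this holds for exactly one $s$, and then
\begin{equation}\label{eq:dini}
V(\x)=\ell_s(\x),\qquad D_f^+V(\x)=\mathbf a_s\cdot f(\x).
\end{equation}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals, and $\forall\R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\R\subseteq\mathrm{PSPACE}$~\cite{canny}. The class $\exists\R$ is the Boolean part of constant-free nondeterministic polynomial time over the reals (see~\cite{schaefer}), so a membership proof may guess polynomially many bits before producing its sentence.

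As in~\cite{bc}, $\Hq t\,\Phi(t)$ means that $\Phi(t)$ holds for all sufficiently small $t>0$. For a tuple $\mathbf t$, the prefix $\Hq\mathbf t$ stands for $\Hq t_1\cdots\Hq t_k$. The \emph{dominant} monomial of a nonzero real polynomial in $\mathbf t$ is found by minimizing the exponent of $t_k$, then that of $t_{k-1}$, and so on. By induction on $k$, under $\Hq\mathbf t$ the polynomial has the sign of its dominant coefficient.

We use the following published results.
\begin{itemize}
\item[(F1)] Semialgebraic maps do not increase dimension, and a nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. A semialgebraic subset of $\R^k$ of dimension less than $k$ lies in the zero set of a nonzero polynomial~\cite[Section~2.8]{bcr}.
\item[(F2)] Let $Y$ be an irreducible complex affine variety with $\dim_\CC Y=n$. If a polynomial does not vanish identically on $Y$, every irreducible component of its zero set in $Y$ has complex dimension $n-1$. If a point is isolated in its fiber under a polynomial map $Y\to\CC^n$, then the image of each Euclidean neighborhood of that point is a neighborhood of its image~\cite[Section~3A]{mumford}.
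\item[(F3)] An existential formula of length $N$, with integer polynomials of bounded degree, has a quantifier-free equivalent whose degrees and coefficient bit lengths are at most $2^{N^{O(1)}}$. Sentences with a fixed number of variables and densely encoded polynomials are decidable in polynomial time~\cite[Chapter~14]{bpr}.
\item[(F4)] A closed set $A$ is forward invariant for a locally Lipschitz field $f$ if $\operatorname{dist}(\x+tf(\x),A)=o(t)$ as $t\to0^+$ for every $\x\in A$~\cite{brezis}.
\end{itemize}

\subsection{Solution Overview}
The verifier applies three tests to each cell. The first two establish that $V$ is a weak Lyapunov function on an invariant set. The third determines whether a trajectory can move within the cell at a constant value of $V$.

\noindent\textbf{Motivating Example.} Consider $\dot x_1=-x_1+x_2^2$, $\dot x_2=-x_1^2x_2$ on $[-\frac12,\frac12]^2$, with $V=\|\x\|_\infty$. The quantity $|x_2|$ never increases, and $|x_1|$ has negative derivative wherever $|x_1|=V>0$. On an arc where $V$ is a positive constant, $|x_2|$ must therefore equal that constant. This forces $x_1\equiv0$ and then $x_2=0$, a contradiction. Hence $V$ proves asymptotic stability.

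However, no ReLU network has a negative Dini derivative on a whole punctured neighborhood of this origin. Let $(a,b)$ be the gradient of a network on the sector immediately to the right of the positive $x_2$-axis. At $(0,t)$ the Dini derivative is $at^2$, so negativity requires $a<0$. At $(2t^2,t)$ it is then $-at^2-4bt^5$, which is positive for small $t>0$. Weak Lyapunov networks thus certify systems that strict ones cannot.

\section{Decrease Condition}\label{sec:decrease}
This section gives the first two tests and identifies what they leave undecided.

\subsection{Tests for a Weak Lyapunov Function}
\begin{test}[Positive-definiteness]\label{test:pos}
The pattern $s$ fails if $V(\zero)\neq0$, or if $\ell_s(\x)\leq0$ at some nonzero $\x\in\cC_s\cap\cS$.
\end{test}

\begin{test}[Weak Decrease and Invariance]\label{test:dec}
The pattern $s$ fails if either of the following holds:
\begin{enumerate}
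\item[(i)] at some $\x\in\cS$, the field points into $\cC_s$ and $\mathbf a_s\cdot f(\x)>0$;
\item[(ii)] at some $\x\in\cC_s\cap\cS$, a defining inequality $g\geq0$ of $\cB$ has $g(\x)=0$ and $L_fg(\x)<0$.
\end{enumerate}
\end{test}

\begin{lemma}\label{lem:weak}
Under Assumption~\ref{as:input}, all patterns pass Tests~\ref{test:pos} and~\ref{test:dec} if and only if $V$ is a weak Lyapunov function on $\cS$ and $\cS$ is forward invariant.
\end{lemma}
\begin{proof}
By~\eqref{eq:dini}, Test~\ref{test:pos} and clause (i) detect exactly the violations of the weak Lyapunov conditions. A point as in (ii) leaves $\cB$ immediately, which violates invariance. Conversely, suppose that all patterns pass, and let $\x\in\cS$. For small $t>0$ we have $\x+tf(\x)\in\cB$ and $V(\x+tf(\x))=V(\x)+tD_f^+V(\x)\leq\gamma$. Invariance follows from (F4).
\end{proof}

\subsection{Proving Asymptotic Stability}
For a real polynomial $h$, define the complex algebraic set
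\[
Z(h)=\{\x\in\CC^p: L_f^jh(\x)=0\text{ for all }j\geq0\}.
\]
Trajectories are analytic in time. Hence $\x\in Z(h)$ if and only if $h(\phi_t(\x))=0$ for all small $t\geq0$, and in that case $h$ vanishes on the entire trajectory. To each pattern we attach the polynomial
\begin{equation}\label{eq:hs}
h_s=(\mathbf a_s\cdot f)^2+\sum_{i:\,s_i=0}g_{s,i}^2 .
\end{equation}

\begin{definition}[Stall point]
A \emph{stall point} is a point of $\cC_s\cap Z(h_s)$ for some pattern $s$.
\end{definition}

\begin{lemma}\label{lem:stall}
Under Assumption~\ref{as:input}, the following hold.
\begin{enumerate}
\item[(a)] If $\x$ is a stall point, then $V(\phi_t(\x))$ is constant for small $t\geq0$.
\item[(b)] If $V$ is constant along a trajectory on a nondegenerate time interval, then that arc contains a stall point.
\item[(c)] If a stall point $\x\neq\zero$ satisfies $\phi_t(\x)\to\zero$, then $V$ has a radial plateau at $\x$.
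\end{enumerate}
\end{lemma}
\begin{proof}
Let $\x\in\cC_s\cap Z(h_s)$. By~\eqref{eq:hs}, its entire trajectory lies in the affine subspace
\[
A=\{\y\in\R^p:\ell_s(\y)=V(\x),\ g_{s,i}(\y)=0\text{ whenever }s_i=0\}.
\]
The remaining conditions defining $\cC_s$ are strict. Points of $A$ near $\x$ therefore belong to $\cC_s$ and have value $V(\x)$. This proves (a). If the trajectory converges to $\zero$, then $\zero\in A$, so $\lambda\x\in A$ for every $\lambda$. This proves (c).

For (b), process the neurons in layer order. Once the earlier signs are constant on an interval, the next pre-activation is analytic in time there, so its sign is constant on a nondegenerate subinterval. We obtain a subarc in a single cell $\cC_s$. Since $\ell_s$ is constant on this subarc, $h_s$ vanishes on it.
\end{proof}

\begin{theorem}\label{thm:stall}
Suppose Assumption~\ref{as:input} holds.
\begin{enumerate}
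\item[(a)] Let $V$ be a weak Lyapunov function on $\cS$, and let $\cS$ be forward invariant. The answer to Problem~\ref{prob:domain} is yes if and only if $\cS$ contains no nonzero stall point, and then $\cS$ is attracted. Conversely, if $\cS$ is attracted and $V$ has no radial plateau in $\cS$, then $\cS$ contains no nonzero stall point.
\item[(b)] Let $V$ be a weak Lyapunov function on a neighborhood of $\zero$. The origin is locally asymptotically stable if and only if nonzero stall points do not accumulate at $\zero$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A nonincreasing function is strictly decreasing exactly when it is constant on no interval. The first equivalence thus follows from Lemma~\ref{lem:stall}(a) and (b).

Stability relative to $\cS$ holds because $V$ is positive-definite on this compact set and nonincreasing along trajectories. The $\omega$-limit set of a trajectory in $\cS$ is a nonempty invariant subset of $\cS$ on which $V$ is constant. Under strict decrease it must be $\{\zero\}$. The converse is Lemma~\ref{lem:stall}(c).

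(b) A continuous piecewise-affine function that vanishes at $\zero$ is positively homogeneous near $\zero$. Hence, on a small cube centered at $\zero$, the network is a weak Lyapunov function without radial plateaus. Its sufficiently low sublevel sets in that cube avoid the boundary, are forward invariant, and form a neighborhood basis of $\zero$. Apply (a) to these sets.
\end{proof}

\section{Detecting Stalled Trajectories}\label{sec:stall}
It remains to decide whether $Z(h)$, which is defined by infinitely many equations, meets a given set. In this section $f$ is any real polynomial field, $h$ is any real polynomial, and $h^{(j)}=L_f^jh$.

\subsection{A Criterion of Order $p$}
For a bounded open semialgebraic set $O\subset\CC^p$ and $\varepsilon>0$, define
\begin{align*}
T_\varepsilon(O)&=\{\x\in O:|h^{(j)}(\x)|<\varepsilon\text{ for }0\leq j\leq p\},\\
J_\varepsilon(\x)&=\bigl(\x,\ h^{(0)}(\x)/\varepsilon,\ \dots,\ h^{(p-1)}(\x)/\varepsilon\bigr)\in\CC^{2p}.
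\end{align*}
The set $T_\varepsilon(O)$ constrains one more derivative than $J_\varepsilon$ records. Let $\Lambda(O)$ consist of the limits of convergent sequences $J_{\varepsilon_k}(\x_k)$ with $\varepsilon_k\to0^+$ and $\x_k\in T_{\varepsilon_k}(O)$. This set has a first-order definition, so it is semialgebraic.

\begin{theorem}\label{thm:order}
Let $O\subset\CC^p$ be bounded, open, and semialgebraic.
\begin{enumerate}
\item[(a)] If $\overline O\cap Z(h)=\emptyset$, then $\dim\Lambda(O)\leq2p-1$.
\item[(b)] If $O\cap Z(h)\neq\emptyset$, then there are a coordinate projection $\Pi:\CC^{2p}\to\CC^p$ and a fixed open ball in $\CC^p$ that is contained in $\Pi J_\varepsilon(T_\varepsilon(O))$ for all small $\varepsilon>0$. In particular, $\dim\Lambda(O)\geq2p$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\varepsilon_k\to0^+$ and $\x_k\in T_{\varepsilon_k}(O)$ with $J_{\varepsilon_k}(\x_k)\to\mathbf w$. Follow the flow of $f$ in $\CC^p$, in real time, from $\x_k$. Let $\tau_k\in(0,\infty]$ be the first exit time from $T_{\varepsilon_k}(O)$.

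We claim that $\tau_k\to0$. Otherwise, along a subsequence, $\tau_k\geq\tau>0$ and $\x_k\to\x\in\overline O$. Continuous dependence on initial conditions gives $h(\phi_t(\x))=0$ for small $t\geq0$. Then $\x\in Z(h)$, contrary to the hypothesis.

While a trajectory is in $T_\varepsilon(O)$, the time derivative of its image under $J_\varepsilon$ is
\[
\bigl(f,\ h^{(1)}/\varepsilon,\ \dots,\ h^{(p)}/\varepsilon\bigr),
\]
which is bounded independently of $\varepsilon$. The exit points $\x_k'\in\partial T_{\varepsilon_k}(O)$ therefore also satisfy $J_{\varepsilon_k}(\x_k')\to\mathbf w$. Consequently,
\[
\Lambda(O)\times\{0\}\subseteq\overline\Gamma\setminus\Gamma,\qquad
\Gamma=\{(J_\varepsilon(\x),\varepsilon):\varepsilon>0,\ \x\in\partial T_\varepsilon(O)\}.
\]
Each $T_\varepsilon(O)$ is open, so its boundary has dimension at most $2p-1$ by (F1). Hence the semialgebraic set $\Gamma$ has dimension at most $2p$. A second application of (F1) proves (a).

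(b) Fix $\x_0\in O\cap Z(h)$.

\emph{Step 1: A variety containing all the derivatives.} By Hilbert's basis theorem, there are $K\geq p$ and polynomials $c_j$ with $h^{(K+1)}=\sum_{j=0}^Kc_jh^{(j)}$. The size of $K$ will play no role. Let $Y$ be the closure of
\[
Y^\circ=\{(\x,\mathbf u,\varepsilon)\in\CC^p\times\CC^{K+1}\times\CC:\ \varepsilon\neq0,\ \varepsilon u_j=h^{(j)}(\x)\text{ for }0\leq j\leq K\}.
\]
The Euclidean and Zariski closures agree because $Y^\circ$ is constructible. Since $Y^\circ$ is a graph over $\CC^p\times(\CC\setminus\{0\})$, the variety $Y$ is irreducible, $\dim_\CC Y=p+1$, and $Y\cap\{\varepsilon\neq0\}=Y^\circ$.

The point $(\x_0,\zero,\varepsilon)$ lies in $Y^\circ$ for every $\varepsilon\neq0$, so $\mathbf e_0=(\x_0,\zero,0)$ lies in $Y$. Let $E$ be an irreducible component of $Y\cap\{\varepsilon=0\}$ through $\mathbf e_0$. By (F2), $\dim_\CC E=p$.

\emph{Step 2: A derivation on $E$.} Consider the polynomial vector field
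\[
\dot\x=f(\x),\qquad \dot u_j=u_{j+1}\ \ (j<K),\qquad \dot u_K=\sum_{j=0}^Kc_j(\x)u_j,\qquad\dot\varepsilon=0 .
\]
Its local flow preserves $Y^\circ$, hence $Y$, and hence $Y\cap\{\varepsilon=0\}$. A point of $E$ that lies on no other component stays in $E$ for a short time. Such points are dense in $E$, so differentiation along the field preserves the ideal of $E$. It therefore induces a derivation $D$ on the function field $\CC(E)$, with $Dx_i=f_i(\x)$ and $Du_j=u_{j+1}$ for $j<K$.

\emph{Step 3: The first $p$ of the $u_j$ suffice.} Inside $\CC(E)$, put $F_j=\CC(\x,u_0,\dots,u_{j-1})$. The transcendence degree of $\CC(E)$ is $p$, so there is $n\leq p$ such that $u_n$ is algebraic over $F_n$. Let $F$ be the algebraic closure of $F_n$ in $\CC(E)$. The derivation maps the generators of $F_n$ into $F$, so $D(F_n)\subseteq F$.

If $\alpha\in F$ has minimal polynomial $Q(X)=\sum_iq_iX^i$ over $F_n$, then
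\[
Q'(\alpha)\,D\alpha=-\sum_i(Dq_i)\,\alpha^i\in F,\qquad Q'(\alpha)\neq0 .
\]
Thus $D(F)\subseteq F$. Since $u_0\in F$, all $u_j=D^ju_0$ lie in $F$, and $F=\CC(E)$. It follows that some $p$ of the coordinates $x_1,\dots,x_p,u_0,\dots,u_{p-1}$ form a transcendence basis of $\CC(E)$. Let $\Pi$ select these coordinates.

\emph{Step 4: Openness.} The map $\Pi:E\to\CC^p$ is dominant and generically finite. The points of $E$ that are isolated in their fiber and lie on no other component of $Y\cap\{\varepsilon=0\}$ include a nonempty Zariski open set. They are therefore dense in $E$ in the Euclidean topology. Choose one, $\mathbf e_1$, in the open neighborhood
\[
\mathcal N=\{(\x,\mathbf u,\varepsilon)\in Y:\x\in O,\ |u_j|<1\text{ for all }j\}
\]
of $\mathbf e_0$. Then $\mathbf e_1$ is isolated in its fiber under $(\Pi,\varepsilon):Y\to\CC^{p+1}$. By (F2), the image of $\mathcal N$ contains a neighborhood of $(\Pi\mathbf e_1,0)$.

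For real $\varepsilon>0$, a point of $\mathcal N$ has $u_j=h^{(j)}(\x)/\varepsilon$, so $\x\in T_\varepsilon(O)$ and its selected coordinates are $\Pi J_\varepsilon(\x)$. This gives the required ball. Finally, the sets $J_\varepsilon(T_\varepsilon(O))$ are uniformly bounded, so the ball lies in $\Pi\Lambda(O)$.
\end{proof}

\begin{remark}\label{rem:order}
A standard example shows that the pointwise equations $h^{(0)}=\dots=h^{(k)}=0$ can need exponential order. Take $\dot x_1=1$, $\dot x_{i+1}=x_i^2$, and $h=x_p$. Then $Z(h)=\emptyset$, yet $h$ vanishes to order $2^p-1$ along the trajectory from $\zero$. On the other hand, no criterion based only on $h^{(0)},\dots,h^{(p-1)}$ exists. For $h=x_1$ and $\dot x_i=x_{i+1}$ ($i<p$), these functions are the same whether $\dot x_p=0$ or $\dot x_p=1$. The set $Z(h)$ is $\{\zero\}$ in the first case and empty in the second.
\end{remark}

\subsection{An Existential Test}
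We now turn the gap in dimension into a formula. For a compact semialgebraic set $P\subset\R^p$, let $O_\delta=\{\x\in\CC^p:|\x-\y|<\delta\text{ for some }\y\in P\}$. Let $\mathbf v=(\mathbf v_1,\dots,\mathbf v_{2p+1})$ be a tuple of vectors in $\CC^p$, viewed as $4p^2+2p$ real variables. Define $\Psi_{h,P}(\delta,\mathbf v,\varepsilon)$ to be the statement
\begin{equation}\label{eq:psi}
\begin{gathered}
\exists\,\Pi\in\{0,1\}^{p\times2p}\quad\exists\,\mathbf b\in\CC^p\quad\exists\,\x_1,\dots,\x_{2p+1}\in T_\varepsilon(O_\delta):\\
\Pi J_\varepsilon(\x_i)=\mathbf b+\mathbf v_i\quad\text{for all }i\in[2p+1].
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:sentence}
The set $P$ meets $Z(h)$ if and only if $\Hq\delta\,\Hq\mathbf v\,\Hq\varepsilon\ \Psi_{h,P}(\delta,\mathbf v,\varepsilon)$.
\end{proposition}
\begin{proof}
Suppose that $P$ meets $Z(h)$, and fix $\delta>0$. Apply Theorem~\ref{thm:order}(b) to $O_\delta$, and take $\mathbf b$ to be the center of the ball. Then~\eqref{eq:psi} holds whenever $\mathbf v$ and $\varepsilon>0$ are small.

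Suppose instead that $P$ misses the closed set $Z(h)$. For every small $\delta$, so does $\overline{O_\delta}$. Fix such a $\delta$, and let
\[
\Theta=\{\mathbf v:\text{ there are $\Pi$ and $\mathbf b$ with }\mathbf b+\mathbf v_i\in\Pi\Lambda(O_\delta)\text{ for all }i\}.
\]
There are finitely many matrices $\Pi$, so Theorem~\ref{thm:order}(a) gives
\[
\dim\Theta\leq2p+(2p+1)(2p-1)=4p^2+2p-1 .
\]
By (F1), $\Theta$ lies in the zero set of a nonzero polynomial. Hence $\Hq\mathbf v\,(\mathbf v\notin\Theta)$ holds.

If~\eqref{eq:psi} holds for a fixed $\mathbf v$ along a sequence $\varepsilon\to0^+$, pass to a subsequence on which $\Pi$ is constant and the bounded vectors $J_\varepsilon(\x_i)$ converge. Then $\mathbf b$ converges too, and $\mathbf v\in\Theta$. Thus $\mathbf v\notin\Theta$ implies $\Hq\varepsilon\,\neg\Psi_{h,P}$. We conclude that $\Hq\delta\,\Hq\mathbf v\,\Hq\varepsilon\,\neg\Psi_{h,P}$, which excludes the stated condition.
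\end{proof}

For a pattern $s$ and $\eta>0$, consider the compact set
\[
P(s,\eta)=\{\x\in\cS:\ |\x|^2\geq\eta,\ \ g_{s,i}(\x)=0\text{ if }s_i=0,\ \ s_ig_{s,i}(\x)\geq\eta\text{ if }s_i\neq0\}.
\]

\begin{test}[Absence of Stall Points]\label{test:stall}
The pattern $s$ fails if $\Hq\eta\,\Hq\delta\,\Hq\mathbf v\,\Hq\varepsilon\ \Psi_{h_s,P(s,\eta)}(\delta,\mathbf v,\varepsilon)$.
\end{test}

\begin{corollary}\label{cor:test}
A pattern $s$ fails Test~\ref{test:stall} if and only if $\cC_s\cap\cS$ contains a nonzero stall point.
\end{corollary}
\begin{proof}
As $\eta$ decreases to zero, the sets $P(s,\eta)$ increase to $(\cC_s\cap\cS)\setminus\{\zero\}$. Apply Proposition~\ref{prop:sentence} to each of them.
\end{proof}

The leading $\Hq$ quantifiers can be removed by repeated squaring. This device is standard; see, for example,~\cite{koiran,schaefer}. We prove the form that we need.

\begin{lemma}\label{lem:square}
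Given an existential formula $\Phi(t_1,\dots,t_k)$ with integer polynomials of bounded degree, one can construct in polynomial time an existential sentence equivalent to $\Hq t_1\cdots\Hq t_k\,\Phi$.
\end{lemma}
\begin{proof}
By (F3), $\Phi$ has a quantifier-free equivalent whose polynomials have total degree at most $\Delta$ and integer coefficients of magnitude at most $2^\Delta$. Here $\log\Delta$ is bounded by a fixed polynomial in the input length. This equivalent is not computed. Let $M$ be the least power of two exceeding $(k+2)\Delta$, and set $t_0^*=\frac12$ and $t_i^*=(t_{i-1}^*)^M$.

Take a nonzero polynomial of the equivalent formula, and compare one of its other monomials with the dominant one. If $i$ is the largest index at which their exponents differ, their ratio at $\mathbf t^*$ is at most $t_i^*(t_{i-1}^*)^{-\Delta}\leq2^{\Delta-M}$. There are at most $2^{k\Delta}$ monomials. Together, the other terms are therefore at most $2^{(k+2)\Delta-M}<1$ times the dominant term in magnitude.

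Every polynomial thus has the same sign at $\mathbf t^*$ as under $\Hq\mathbf t$, and $\Hq\mathbf t\,\Phi$ is equivalent to $\Phi(\mathbf t^*)$. The point $\mathbf t^*$ is defined from $t_0^*$ by $k\log_2M$ squaring equations.
\end{proof}

\section{The Verification Framework}\label{sec:framework}
We now combine the three tests and bound their cost.

\subsection{Algorithm}
\begin{algorithm}[ht]
\caption{Exact Certification}\label{alg:main}
\begin{algorithmic}[1]
\Require $f$, $V$, $\cB$, $\gamma$ as in Assumption~\ref{as:input}.
\For{each pattern $s$ with $\cC_s\neq\emptyset$}
\If{$s$ fails Test~\ref{test:pos}, \ref{test:dec}, or~\ref{test:stall}} \Return \textsc{Reject}
\EndIf
\EndFor
\State \Return \textsc{Accept}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} addresses Problem~\ref{prob:domain}. Its \emph{local version} replaces $\cS$ in the tests by the sphere $\{\x\in\R^p:|\x|^2=\theta\}$, omits clause (ii) of Test~\ref{test:dec}, and prefixes each failure condition with $\Hq\theta$.

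\subsection{Guarantees}
\begin{theorem}\label{thm:sound}
Under Assumption~\ref{as:input}, Algorithm~\ref{alg:main} terminates and decides Problem~\ref{prob:domain}. Its local version terminates and decides Problem~\ref{prob:local}. Moreover:
\begin{enumerate}
\item[(a)] \emph{Soundness.} If Algorithm~\ref{alg:main} accepts, then $\cS$ is forward invariant and attracted.
\item[(b)] \emph{Completeness.} If $\cS$ is forward invariant and attracted, and $V$ is a weak Lyapunov function on $\cS$ with no radial plateau in $\cS$, then Algorithm~\ref{alg:main} accepts.
\end{enumerate}
\end{theorem}
\begin{proof}
There are finitely many patterns, and each test is a first-order sentence over the reals. Both versions therefore terminate. Lemma~\ref{lem:weak}, Corollary~\ref{cor:test}, and Theorem~\ref{thm:stall}(a) show that Algorithm~\ref{alg:main} decides Problem~\ref{prob:domain}, and they give (a) and (b).

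For the local version, observe that the violations of positivity, the violations of weak decrease, and the nonzero stall points associated with each pattern form semialgebraic sets. Such a set accumulates at $\zero$ if and only if it meets every sufficiently small sphere centered there. The first two local tests thus decide whether $V$ is a weak Lyapunov function near $\zero$. The third decides whether nonzero stall points accumulate at $\zero$, since Corollary~\ref{cor:test} applies equally to a sphere. Theorem~\ref{thm:stall}(b) finishes the proof.
\end{proof}

\subsection{Algorithmic Complexity}
\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:input}, Problems~\ref{prob:local} and~\ref{prob:domain} belong to $\forall\R$. If $f(\x)=A\x$ for a given matrix $A$, they belong to co-NP. If $p$ and $L$ are fixed and $f$ is densely encoded, they are solvable in polynomial time.
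\end{proposition}
\begin{proof}
To verify a negative answer, guess a pattern $s$ and a failed test. In the tests for $s$, membership in $\cS$ reduces to the linear conditions $\x\in\cB$ and $\ell_s(\x)\leq\gamma$.

The Lie derivatives in~\eqref{eq:psi} need not be expanded into monomials. Introduce variables for the coefficients of a truncated series $X(t)=\sum_{j=0}^pX_jt^j$, subject to
\[
X_0=\x,\qquad (j+1)X_{j+1}=[t^j]\,f(X(t))\quad(0\leq j<p),
\]
where $[t^j]$ extracts a coefficient. Then $L_f^jh_s(\x)=j!\,[t^j]\,h_s(X(t))$ for $j\leq p$. Evaluating one circuit gate on complex series modulo $t^{p+1}$ takes $O(p)$ real quadratic equations with $O(p)$ terms each. Division by $\varepsilon$ is expressed by equations $\varepsilon u_j=L_f^jh_s(\x)$, and the entries of $\Pi$ by $\Pi_{ij}^2=\Pi_{ij}$.

Each failure condition is therefore an existential formula of polynomial size and bounded degree, preceded only by $\Hq$ quantifiers. Lemma~\ref{lem:square} converts it into an existential sentence. Hence the complements of both problems lie in $\exists\R$.

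Now let $f(\x)=A\x$. The operator $L_f$ acts on the $(p+1)$-dimensional space of affine functions. By the Cayley--Hamilton theorem, $Z(h_s)\cap\R^p$ is the common zero set of the affine functions squared in~\eqref{eq:hs} and their first $p$ Lie derivatives. The set of violations of each kind is then a Boolean combination of polynomially many linear conditions, including $\x\neq\zero$. Guess their signs and check feasibility by linear programming. In the local version, also check that $\zero$ satisfies the resulting inequalities after the strict ones are relaxed. This proves membership in co-NP.

Finally, fix $p$ and $L$. Each layer divides each existing cell into $O(m^p)$ cells, so the nonempty cells can be listed neuron by neuron with polynomially many linear programs. For densely encoded $f$, the Lie derivatives up to order $p$ can be expanded in polynomial time. Each test then has a bounded number of variables, and (F3) applies.
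\end{proof}

The last assertion could also be derived from Gabrielov's estimate~\cite{gabrielov}. Theorem~\ref{thm:order} is what gives membership in $\forall\R$ when $p$ is part of the input.

\section{Complexity of Stability Certification}\label{sec:complexity}
We show that both upper bounds are tight, starting with quadratic systems that satisfy the conditions tested in~\cite{hyperlyve}.

\subsection{Quadratic Dynamics}
\begin{proposition}\label{prop:hard}
Problems~\ref{prob:local} and~\ref{prob:domain} are $\forall\R$-hard on instances with all of the following properties:
\begin{enumerate}
\item[(i)] $f$ is quadratic, $\cB$ is a cube centered at $\zero$, and $\zero$ is the only equilibrium in $\cB$;
\item[(ii)] $V$ is a convex, bias-free weak Lyapunov function on $\cB$, and $\cS$ lies in the interior of $\cB$;
\item[(iii)] $\nabla V\cdot f<0$ at every point of $\cB$ near which $V$ is affine.
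\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: The source problem.} It is $\exists\R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_l$, and $y_iy_j=1$ has a solution in $[\frac12,2]^n$~\cite{aam}. Introduce a variable $y_0$ and slack variables $y_{n+1},\dots,y_{2n}$. Replace the equations by the quadratic forms
\[
y_0(y_i-y_0),\qquad y_0(y_i+y_j-y_l),\qquad y_iy_j-y_0^2,
\]
and add the forms $y_{n+i}^2-(2y_0-y_i)(y_i-y_0/2)$ for $i\in[n]$. Call the resulting forms $q_1,\dots,q_k$, scaled so that $|q_j(\y)|\leq\|\y\|_\infty^2$.

At $y_0=0$, the added forms become $y_{n+i}^2+y_i^2$. Every nonzero real common zero therefore has $y_0\neq0$, and one exists exactly when the original system is solvable.

\emph{Step 2: The instance.} Use real variables $\y$, $\z=(z_0,\dots,z_k)$, $\mu$, $\rho$, $r$, and two variables $\alpha,\beta\in\CC\cong\R^2$. The dynamics are
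\begin{equation}\label{eq:gadget}
\begin{aligned}
\dot\y&=-\mu\y, &\qquad \dot\rho&=-\rho+y_0^2+2|\alpha|^2+\rho^2+|\beta|^2,\\
\dot z_j&=-z_j+q_j(\y)\quad(j\in[k]), & \dot\alpha&=-\rho\alpha+y_0\beta,\\
\dot z_0&=-z_0+\rho/2-y_0^2, & \dot\beta&=-\beta+2(1+\mathrm i)y_0\alpha+\mathrm i\rho\beta,\\
\dot\mu&=-\mu+|\z|^2/(k+1), & \dot r&=-r.
\end{aligned}
\end{equation}
Put $e=\sigma(\|\beta\|_\infty-\rho)$, where $\|\cdot\|_\infty$ refers to real coordinates, and define
\[
U=\max\bigl\{\|\y\|_\infty+\sigma(-\mu),\ \ \|\z\|_\infty,\ \ \mu,\ \ \rho,\ \ \|\alpha\|_\infty+e\bigr\},\qquad V=U+|r| .
\]
The function $V$ is convex. It is built from linear forms by sums and maxima, so a bias-free ReLU network of polynomial size computes it. Each of $\|\y\|_\infty$, $\|\z\|_\infty$, $|\mu|$, $|\rho|$, and $\|\alpha\|_\infty$ is at most $U$, and $\|\beta\|_\infty\leq\rho+e\leq2U$. In particular, $V$ is positive-definite. Take $\cB=[-\frac1{64},\frac1{64}]^p$ and $\gamma=\frac1{256}$. Then $\cS$ lies in the interior of $\cB$, and $U\leq\frac3{64}<\frac1{14}$ on $\cB$.

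\emph{Step 3: Decrease.} The Dini derivative of $U$ is the largest Dini derivative among the terms that attain the maximum. We bound each term at a point of $\cB$ where it equals $U$.

The first term has derivative $-\mu\|\y\|_\infty\leq0$ when $\mu\geq0$; at $\mu=0$ this uses $\dot\mu\geq0$. When $\mu<0$, its derivative is at most $\mu(1-\|\y\|_\infty)\leq0$. The derivatives of the next three terms are at most $-U/2+U^2$, $-U+U^2$, and $-U+14U^2$, respectively, and these are nonpositive.

For the last term, the inequality
\[
2\sqrt2\,|y_0||\alpha|+|\rho||\beta|\leq y_0^2+2|\alpha|^2+\rho^2+|\beta|^2
\]
gives $D_f^+(\|\beta\|_\infty-\rho)\leq-(\|\beta\|_\infty-\rho)$, and hence $D_f^+e\leq-e$. Using $\|\alpha\|_\infty=U-e$ and $|y_0|\,\|\beta\|_\infty\leq U(\rho+e)$, we obtain
\[
D_f^+(\|\alpha\|_\infty+e)\leq-\rho(U-e)+U(\rho+e)-e=e(\rho+U-1)\leq0 .
\]
Thus $D_f^+V\leq-|r|$ on $\cB$. Since $V$ is not affine near any point with $r=0$, properties (ii) and (iii) follow. By Lemma~\ref{lem:weak}, $\cS$ is forward invariant.

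\emph{Step 4: Uniqueness of the equilibrium.} At an equilibrium in $\cB$, the equations for $\alpha$ and $\beta$ give $\rho(1-\mathrm i\rho)\alpha=2(1+\mathrm i)y_0^2\alpha$. If $\alpha\neq0$, comparing imaginary parts after division gives $\rho=y_0=0$, and then $\dot\rho>0$. Hence $\alpha=0$, so $\beta=0$ and $\rho=y_0^2+\rho^2$.

If $\y\neq\zero$, then $\mu=0$ and $\z=\zero$. So $\y$ is a common zero of the $q_j$, which gives $y_0\neq0$, and also $\rho=2y_0^2$. These relations imply $|y_0|=\frac12$, which is impossible in $\cB$. Therefore $\y=\zero$ and $\rho=0$, and the other coordinates vanish as well. This proves (i).

\emph{Step 5: Solvable instances.} Let $\y$ be a nonzero common zero of the forms, scaled to be small. Keep $\y$ constant, set $\z=\zero$, $\mu=r=0$, and $\rho=2y_0^2$, and put
\[
\alpha(t)=\Bigl(\frac{y_0^2-4y_0^4}{2+8y_0^2}\Bigr)^{1/2}\exp(\mathrm i\rho t),\qquad\beta(t)=2(1+\mathrm i)y_0\,\alpha(t).
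\]
Substitution shows that this is a periodic solution of~\eqref{eq:gadget}. These orbits shrink to the origin as $\y\to\zero$. The origin is therefore not asymptotically stable, and both problems have a negative answer.

\emph{Step 6: Unsolvable instances.} Suppose the forms have no nonzero real common zero. We show that a trajectory which stays in $\cS$ for all $t\in\R$ is zero. Boundedness gives
\[
\mu(t)=\frac1{k+1}\int_{-\infty}^t\exp(\tau-t)\,|\z(\tau)|^2\,d\tau\geq0,
\]
and similarly $\rho\geq0$. Thus $|\y|$ is nonincreasing, and it equals its supremum throughout the backward limit set, which is nonempty and invariant. If this supremum were positive, then on that set we would have $\mu=0$, hence $\z=\zero$, and hence $q_j(\y)=0$ for all $j$. So $\y\equiv\zero$.

Now $\frac{d}{dt}|\beta|^2=-2|\beta|^2$, and boundedness gives $\beta\equiv0$. Then $|\alpha|$ is nonincreasing. If its supremum were positive, the backward limit set would have $\rho\equiv0$ and $\dot\rho=2|\alpha|^2>0$. So $\alpha\equiv0$. Next, $\dot\rho=-\rho(1-\rho)$ and $0\leq\rho\leq\gamma$ force $\rho\equiv0$. Finally $\z$, $\mu$, and $r$ vanish by boundedness.

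Every $\omega$-limit set in $\cS$ is therefore $\{\zero\}$, and $\cS$ is attracted. Since $V$ has no radial plateau, Theorem~\ref{thm:stall} shows that both problems have a positive answer.
\end{proof}

\begin{remark}
With $\y=(y_0)$ and $k=0$, system~\eqref{eq:gadget} is a quadratic system in $\R^9$ that has properties (i)--(iii) and whose periodic orbits accumulate at the origin. It is a counterexample to the stability conclusion of~\cite[Corollary~2]{hyperlyve}. The argument given there treats a periodic orbit in a polyhedral level set as a polygonal path. Here the orbit is a smooth closed curve inside a single face.
\end{remark}

\subsection{The Classification}
\begin{theorem}\label{thm:main}
For dynamics of degree at most $d$ given by their coefficients, Problems~\ref{prob:local} and~\ref{prob:domain} are co-NP-complete if $d=1$ and $\forall\R$-complete for each $d\geq2$. They remain $\forall\R$-complete for polynomial dynamics of unrestricted degree given by arithmetic circuits.
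\end{theorem}
\begin{proof}
In view of Propositions~\ref{prop:upper} and~\ref{prop:hard}, only hardness for $d=1$ remains. This is a variant of the known hardness of zonotope containment and shallow network verification~\cite{kulmburg,froese}. We give a direct reduction from maximum cut.

Given a graph on $[n]$ with edge set $\mathcal E$ and a target $k\in[n^2]$, choose matrices $W$ and $Q$ such that, for $\x=(x_0,\dots,x_n)$,
\[
\|W\x\|_1=n\sum_{i=1}^n\bigl(|x_i|+|x_0-x_i|\bigr),\qquad
\|Q\x\|_1=\sum_{ij\in\mathcal E}|x_i-x_j|+\bigl(n^2-k+\tfrac12\bigr)|x_0| .
\]
Take $\dot\x=-\x$, $\dot\y=-\y+Q\x$, and $V=\|W\x\|_1+\|\y\|_1$, with $\cB=[-2,2]^p$ and $\gamma=1$. Then $V$ is positive-definite, $\cS$ lies in the interior of $\cB$, and
\[
D_f^+V\leq\|Q\x\|_1-\|W\x\|_1-\|\y\|_1,
\]
with equality when $\y=\zero$.

If some cut has at least $k$ edges, its indicator vector together with $x_0=1$ satisfies $\|Q\x\|_1>\|W\x\|_1$. By homogeneity, weak decrease fails arbitrarily close to the origin.

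Otherwise, we claim that $\|Q\x\|_1<\|W\x\|_1$ for all $\x\neq\zero$. By symmetry, assume $x_0\geq0$. Moving a coordinate $x_i\notin[0,x_0]$ a distance $t$ to the nearest point of that interval lowers $\|W\x\|_1$ by $2nt$ and $\|Q\x\|_1$ by at most $(n-1)t$. Once all coordinates lie in $[0,x_0]$, convexity gives $\sum_{ij\in\mathcal E}|x_i-x_j|\leq(k-1)x_0$, and so $\|W\x\|_1-\|Q\x\|_1\geq x_0/2$. This proves the claim. Hence $D_f^+V<0$ away from the origin, and both problems have a positive answer.
\end{proof}

Unless $\mathrm{NP}=\exists\R$, then, no collection of tests of co-NP complexity can be both sound for asymptotic stability and complete for weak ReLU Lyapunov functions, even when the dynamics are quadratic.

\section{Conclusion and Future Work}\label{sec:conclusion}
For polynomial dynamics, any weak ReLU Lyapunov function makes local asymptotic stability decidable. If the network has no radial plateau, attraction of an invariant sublevel set is decidable too. The verifier needs Lie derivatives only up to the state dimension, and the problem it solves is $\forall\R$-complete from degree two onward.

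Our results do not cover transcendental dynamics, such as closed loops with $\tanh$ controllers. For networks with a radial plateau, the verifier remains sound and decides strict decrease along trajectories, but we leave open whether attraction itself is decidable. We have not implemented the procedure, and a numerically practical form of Test~\ref{test:stall} remains to be found.

\end{document}
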